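# Runge–Kutta discretization of nonlinear optimal control problems with singular arcs: the first-order error and the limit of the discrete controls

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Runge–Kutta discretizations, with positive weights and one control value per stage, of Mayer problems with $C^2$ data, a compact control set and a free terminal state. Without assumptions on uniqueness, regularity or structure of the optimal controls, we prove that the error of the optimal value is $ch+o(h)$. The constant $c$ is the value of an explicit secondary problem built from the algebraic stability matrix of the method. Every Young measure limit of the discrete optimal controls solves this problem. The error is $o(h)$ for all problems if and only if the method is symplectic. For control appearing linearly and box constraints we find an explicit threshold for a Tikhonov term of size $h$. Below it, no sequence of discrete local solutions converges in $L^1$ to the optimal control. Above it, the global solutions converge if the optimal control is unique and the method satisfies a standard simplifying condition. A growth condition and fractional regularity then give Hölder estimates. Without regularization, the discrete controls of every method in the class fail to converge for one of two quadratic problems with a singular arc.

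**Keywords** Optimal control · Singular arcs · Runge–Kutta discretization · Young measures · Error estimates

**Mathematics Subject Classification** 49M25 · 49J45 · 65L06

## 1 Introduction

Direct methods replace an optimal control problem by a finite-dimensional one, usually by means of a Runge–Kutta scheme. On singular arcs the computed controls often oscillate strongly, and refining the mesh need not help. Various remedies are in use (see e.g. Betts [4], Ramesh et al. [18]). It is therefore important to know what the discrete solutions converge to, and how this depends on the problem and on the scheme.

For regular controls satisfying a coercivity condition there is a detailed order theory (Hager [15], Dontchev et al. [11], Bonnans and Laurent-Varin [5]). Its connection with symplectic methods is described by Sanz-Serna [19]. Without coercivity, error bounds for values and trajectories are known under convexity or smoothness assumptions (Capuzzo Dolcetta and Ishii [7], Dontchev and Farkhi [10], Veliov [21]). These bounds do not determine the limit of the controls.

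For nonlinear problems with control appearing linearly, Alt, Felgenhauer and Seydenschwanz [1] prove Hölder estimates for Euler's method from an $L^1$ growth condition, and order 1 for bang–bang controls under a second-order condition. Further first-order estimates are due to Osmolovskii and Veliov [17] and Domínguez Corella et al. [8]. The case of singular arcs is left open in [1]. Felgenhauer [12] obtains order 1 for bang-singular-bang controls when the coefficient of the control does not depend on the state.

Here we determine the leading error term without any assumption on the optimal controls. We consider problems with $C^2$ data and a free terminal state, and methods with coefficients $a_{il}$, weights $b_i>0$ and one control value per stage. The decisive object is the matrix

$$M=(b_ia_{il}+b_la_{li}-b_ib_l)_{i,l},\tag{1.1}$$

known from the theory of algebraic stability (Burrage and Butcher [6]). A method with $M=0$ is called symplectic [16]. The results are the following.

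- The discrete optimal values satisfy $V_N=V+ch+o(h)$. A secondary problem involving $M$ determines $c$, and it is solved by all limits of discrete optimal controls (Theorem 1). The system may be nonlinear in the control, and the control set may be nonconvex or finite.
- Let the control appear linearly with box constraints. Where a certain product of two quadratic forms is uniformly negative, every discrete local solution touches the bounds in all but boundedly many steps (Theorem 2). A variant covers the Hermite–Simpson scheme (Corollary 1).
- For these problems, with a unique optimal control and a method satisfying (5.5), we find the exact threshold above which a Tikhonov term of size $h$ gives convergence of the controls (Theorem 3). Growth and regularity conditions which admit singular arcs and chattering yield error estimates (Theorem 4).
- Without regularization, the value error is $o(h)$ for all problems exactly if $M=0$, and no method gives convergent controls for all problems (Theorem 5).

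Theorem 1 is an asymptotic development in the sense of Anzellotti and Baldo [2]. Its proof combines stratified sampling with the telescoping argument used for weak errors of stochastic schemes (Talay and Tubaro [20]).

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $\|\cdot\|_p$ for the norm of $L^p(0,T)$, $\mathbf 1=(1,\dots,1)^{\mathsf T}$, and $\mathbb E$ for expectation. Constants $C$ and $O$-terms are independent of the mesh size and of the discrete control. The control problem is

$$\text{(OC)}\qquad \min f(x(T))\quad\text{s.t.}\quad \dot x(t)=g(x(t),u(t)),\quad u(t)\in U\ \text{ a.e. on }[0,T],\quad x(0)=a,$$

with $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\times U\to\mathbb R^n$ and $U\subset\mathbb R^m$.

Section 2 collects facts on relaxed controls and Sect. 3 defines the discrete problems. The main theorem is proved in Sect. 4. Sections 5 and 6 treat control appearing linearly. Section 7 contains examples and the classification of the methods.

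## 2 Basic results

Throughout the paper we assume:

**(2.1)** The set $U$ is nonempty and compact. The functions $f$, $g$ and their first and second derivatives w.r.t. $x$ are continuous and vanish for $x$ outside a compact set.

*Remark 1* If all trajectories stay in a bounded set, the last requirement is met by cutting off the data far away. By Lemma 2 below, the discrete trajectories do not reach the cutoff on fine meshes. Smooth time dependence and running costs are covered by additional states. ♢

For a compact set $W$ let $\mathscr Y(W)$ be the set of Young measures, i.e., of measurable families $(\pi_t)_{t\in[0,T]}$ of probability measures on $W$. Convergence means convergence of $\int_0^T\!\int_W\psi(t,w)\,\pi_t(dw)\,dt$ for all continuous $\psi$. A function is identified with the family of its Dirac measures. The space $\mathscr Y(W)$ is compact and metrizable, and the functions are dense in it. If functions converge in $\mathscr Y(W)$ to a function, they converge in $L^1$ (see Warga [22] for this background).

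For a relaxed control $\nu\in\mathscr Y(U)$ put $G_t(x)=\int_Ug(x,u)\,\nu_t(du)$. The state $x_\nu$ and the adjoint $\lambda_\nu$ solve

$$\dot x=G_t(x),\quad x(0)=a,\qquad -\dot\lambda=DG_t(x)^{\mathsf T}\lambda,\quad\lambda(T)=f_x(x(T))^{\mathsf T}.$$

They are uniformly bounded and uniformly Lipschitz in $t$, and they depend continuously on $\nu$ in the maximum norm. Hence $J(\nu)=f(x_\nu(T))$ attains its minimum $V$, which is the infimum of (OC). We call $\nu$ optimal if $J(\nu)=V$. We also define

$$\Gamma^\nu_t(u,v)=\lambda_\nu(t)^{\mathsf T}g_x(x_\nu(t),u)\,g(x_\nu(t),v),\qquad u,v\in U.\tag{2.2}$$

Let $X_\nu(t;\tau,x)$ be the flow of $G_t$, and let $\varphi_\nu(\tau,x)=f(X_\nu(T;\tau,x))$. By the variational equations, the first and second $x$-derivatives of $\varphi_\nu$ are bounded uniformly in $\nu$ and $\tau$, and

$$\nabla_x\varphi_\nu(\tau,x_\nu(\tau))=\lambda_\nu(\tau).\tag{2.3}$$

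**Lemma 1** *Let $\Delta=[\tau,\tau+H]$, let $G_\Delta$ be the mean of $G_t$ over $\Delta$, and let $\omega_\Delta=\int_\Delta\|G_t-G_\Delta\|_{C^1}dt$. Uniformly in $\nu$, $\tau$ and $x$,*

$$X_\nu(\tau+H;\tau,x)=x+HG_\Delta(x)+\int_\Delta\int_\tau^tDG_t(x)G_{t'}(x)\,dt'dt+O(H^3),\tag{2.4}$$

$$X_\nu(\tau+H;\tau,x)=x+HG_\Delta(x)+\tfrac12H^2DG_\Delta(x)G_\Delta(x)+O(H\omega_\Delta+H^3).\tag{2.5}$$

*For fixed $\nu$, the sum of the $\omega_\Delta$ over a partition of $[0,T]$ tends to zero with the mesh size of the partition.*

*Proof* Inserting the integral equation into itself gives (2.4). Replacing both factors in the double integral by their means gives (2.5). The map $t\mapsto G_t$ is bounded and measurable, with values in the separable Banach space of $C^1$ fields vanishing outside a fixed compact set. Its piecewise means therefore converge to it in $L^1$. □

## 3 Runge–Kutta approximation

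Let $h=T/N$ and $t_j=jh$. We fix an $s$-stage method with matrix $A=(a_{il})$ and weights $b$, and assume from now on:

**(3.1)** $b_i>0$ for all $i$, and $\sum_ib_i=1$.

With $B=\operatorname{diag}(b)$ we have $M=BA+A^{\mathsf T}B-bb^{\mathsf T}$. Let $W=U^s$. For $w=(w_1,\dots,w_s)\in W$ one step of the method is

$$\Phi_h(x,w)=x+h\sum_ib_i\,g(X_i,w_i),\qquad X_i=x+h\sum_la_{il}\,g(X_l,w_l).\tag{3.2}$$

We always take $N$ so large that the stage equations are uniquely solvable by the contraction principle. For a continuous function $r:W\to\mathbb R$ the discrete problem is

$$\text{(OC)}_N\qquad\min\ J_N=f(x_N)+h^2\sum_{j=0}^{N-1}r(w^j)\quad\text{s.t.}\quad x_{j+1}=\Phi_h(x_j,w^j),\quad x_0=a,\quad w^j\in W.$$

The usual discretization is $r=0$. Other choices describe a regularization with weight proportional to $h$. The minimum $V_N$ is attained, and "solution" means global solution unless stated otherwise.

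A discrete control is identified with the step function $w_h=(w_{h,1},\dots,w_{h,s})$ equal to $w^j$ on $[t_j,t_{j+1}[$, and with its Young measure $\pi_h\in\mathscr Y(W)$. Every $\pi\in\mathscr Y(W)$ induces a relaxed control $\bar\pi\in\mathscr Y(U)$ by

$$\bar\pi_t=\sum_ib_i\,\pi_t^{(i)},$$

where $\pi_t^{(i)}$ is the $i$-th marginal of $\pi_t$.

Taylor expansion of (3.2) gives, uniformly in $x$ and $w$,

$$\Phi_h(x,w)=x+hF(x,w)+h^2R(x,w)+O(h^3),\qquad F(x,w)=\sum_ib_i\,g(x,w_i),\tag{3.3}$$

with $R(x,w)=\sum_{i,l}b_ia_{il}\,g_x(x,w_i)g(x,w_l)$. We define a continuous functional on $\mathscr Y(W)$ by

$$E(\pi)=\int_0^T\!\!\int_W\Big[\lambda_{\bar\pi}(t)^{\mathsf T}\big(R-\tfrac12F_xF\big)(x_{\bar\pi}(t),w)+r(w)\Big]\pi_t(dw)\,dt.\tag{3.4}$$

**Lemma 2** *For all discrete controls we have $\max_j|x_j-x_{\bar\pi_h}(t_j)|\le Ch$ and*

$$J_N(w_h)=J(\bar\pi_h)+hE(\pi_h)+O(h^2).\tag{3.5}$$

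*Proof* Put $\nu=\bar\pi_h$. On the $j$-th step $G_t=F(\cdot,w^j)$. By (2.5) and (3.3),

$$d_j:=x_{j+1}-X_\nu(t_{j+1};t_j,x_j)=h^2\big(R-\tfrac12F_xF\big)(x_j,w^j)+O(h^3).$$

Gronwall's lemma gives the first assertion. Since $\varphi_\nu(t_j,x_j)=\varphi_\nu(t_{j+1},x_{j+1}-d_j)$, it follows from (2.3) that

$$f(x_N)-J(\nu)=\sum_j\big[\varphi_\nu(t_{j+1},x_{j+1})-\varphi_\nu(t_{j+1},x_{j+1}-d_j)\big]=\sum_j\lambda_\nu(t_{j+1})^{\mathsf T}d_j+O(h^2).$$

On the $j$-th step we may replace $x_j$ and $\lambda_\nu(t_{j+1})$ by $x_\nu(t)$ and $\lambda_\nu(t)$, with a total error $O(h^2)$. This proves (3.5). □

## 4 The first-order error

By Lemma 2 the discrete problem minimizes $J+hE$, up to $O(h^2)$. We must show that step functions can imitate any Young measure at a cost $o(h)$ in $J$. Independent sampling would give only $O(h)$, so we use stratified samples.

**Lemma 3** *For each $\varepsilon>0$ there is $K\in\mathbb N$ with the following property. For every probability measure $\mu$ on $W$ there are exchangeable random variables $w^1,\dots,w^K$, each with law $\mu$, such that $\hat F=\frac1K\sum_kF(\cdot,w^k)$ satisfies*

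$$\mathbb E|\hat F(x)-\mathbb E\hat F(x)|^2+\mathbb E|D\hat F(x)-\mathbb ED\hat F(x)|^2\le\varepsilon/K\qquad\text{for all }x.\tag{4.1}$$

*Proof* The function $\Psi=(F,F_x)$ is bounded and uniformly continuous. Partition $W$ into Borel sets $W_1,\dots,W_L$ on each of which $\Psi(x,\cdot)$ oscillates by at most $\sqrt{\varepsilon/2}$, for every $x$. Divide $[0,1]$ into consecutive intervals $Z_l$ of lengths $\mu(W_l)$, and put

$$\mu_k=K\sum_{l:\,\mu(W_l)>0}\operatorname{meas}\big(Z_l\cap[\tfrac{k-1}K,\tfrac kK]\big)\,\mu(\,\cdot\mid W_l),\qquad k=1,\dots,K.$$

These are probability measures with average $\mu$. All but at most $L$ of them are carried by a single set $W_l$. Draw one point from each $\mu_k$ independently, and arrange the points in uniformly random order. The order does not affect $\hat F$. Hence the left-hand side of (4.1) is at most $K^{-2}(K\varepsilon/2+L\sup|\Psi|^2)$. This is at most $\varepsilon/K$ for large $K$, independently of $\mu$. □

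**Lemma 4** *For every $\pi\in\mathscr Y(W)$,*

$$\limsup_{N\to\infty}\frac{V_N-J(\bar\pi)}h\le E(\pi).$$

*Proof* Fix $\varepsilon>0$, take $K$ from Lemma 3, and put $H=Kh$, $\nu=\bar\pi$. The constants $C$ in this proof do not depend on $\varepsilon$ or $K$.

Divide the grid into blocks $\Delta$ of $K$ steps, possibly followed by one shorter block. Let $\mu_\Delta$ be the mean of $\pi_t$ over $\Delta$. We choose a random discrete control $w_h$, independently on different blocks. On a full block we use Lemma 3 with $\mu=\mu_\Delta$. On the shorter block we use independent values with law $\mu_\Delta$.

Consider a full block $\Delta=[\tau,\tau+H]$ and a fixed starting point $x$. Let $X$ and $X'$ be the end points of the flows of $\bar\pi_h$ and $\nu$ over $\Delta$. With $F_k=F(\cdot,w^k)$, formula (2.4) gives

$$X=x+H\hat F(x)+h^2\Big[\sum_{k'<k}DF_kF_{k'}+\frac12\sum_kDF_kF_k\Big](x)+O(H^3).$$

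By exchangeability the third term has the expectation $\frac12H^2\,\mathbb E[D\hat F\hat F](x)$. Moreover $\mathbb E\hat F=G_\Delta$, the mean field of $\nu$. By (4.1), $\mathbb E[D\hat F\hat F]$ differs from $DG_\Delta G_\Delta$ by at most $\varepsilon/K$. Comparing with (2.5) we obtain

$$|\mathbb EX-X'|+\mathbb E|X-X'|^2\le C\big(\varepsilon H^2/K+H\omega_\Delta+H^3\big).$$

Since $\varphi_\nu$ has bounded first and second derivatives, the same bound holds for

$$\big|\mathbb E\varphi_\nu(\tau+H,X)-\varphi_\nu(\tau+H,X')\big|.$$

On the shorter block the first-order terms still agree in expectation, so this quantity is $O(H^2)$.

The difference $J(\bar\pi_h)-J(\nu)$ is the sum over all blocks of the differences of $\varphi_\nu$ at $X$ and $X'$, taken for $x=x_{\bar\pi_h}(\tau)$. This starting point is independent of the sample on $\Delta$. Conditioning on it and using Lemma 1, we get for fixed $K$

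$$|\mathbb EJ(\bar\pi_h)-J(\nu)|\le C\Big(\varepsilon h+H\sum_\Delta\omega_\Delta+H^2\Big)=C\varepsilon h+o(h).\tag{4.2}$$

For continuous $\psi$, the random variable $\int_0^T\psi(t,w_h(t))\,dt$ has variance $O(H)$, and its expectation tends to $\int\!\!\int\psi\,d\pi_t\,dt$. Countably many $\psi$ define the topology, so $\pi_h\to\pi$ in probability. Hence $\mathbb E[E(\pi_h)]\to E(\pi)$. Now (3.5) and (4.2) give

$$V_N\le\mathbb EJ_N(w_h)\le J(\bar\pi)+hE(\pi)+C\varepsilon h+o(h),$$

and $\varepsilon$ was arbitrary. □

Lemmas 2 and 4 use only the continuity of $\Phi_h$ and an expansion (3.3) in which $R$ is bounded, continuous and uniformly Lipschitz in $x$. This gives a short proof of Goh's condition ([14], see also Frankowska and Tonon [13]) in the form we need.

**Lemma 5** *If $\nu$ is optimal, then for a.a. $t$ we have $\Gamma^\nu_t(u,v)=\Gamma^\nu_t(v,u)$ for all $u,v\in\operatorname{supp}\nu_t$.*

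*Proof* Take $s=2$, $b_1=b_2=\frac12$ and $r=0$. Let $\Phi_h$ be the exact flow with control $w_1$ on the first half of the step and $w_2$ on the second half. For this scheme $V_N\ge V$. By (2.4) it satisfies (3.3) with

$$R-\tfrac12F_xF=\tfrac18\big[g_x(x,w_2)g(x,w_1)-g_x(x,w_1)g(x,w_2)\big].$$

Put $\Lambda_t(w)=\Gamma^\nu_t(w_2,w_1)-\Gamma^\nu_t(w_1,w_2)$ and $\pi_t=(1-\operatorname{sgn}\Lambda_t)\,\nu_t\otimes\nu_t$. Since $\Lambda_t$ is antisymmetric, $\pi_t$ is a probability measure and $\bar\pi=\nu$. Lemma 4 gives

$$0\le E(\pi)=-\frac18\int_0^T\!\!\int|\Lambda_t|\,d(\nu_t\otimes\nu_t)\,dt.$$

The assertion follows because $\Lambda_t$ is continuous. □

We return to the Runge–Kutta method and define

$$\mathscr P=\{\pi\in\mathscr Y(W)\mid\bar\pi\text{ is optimal}\}.$$

This set is compact. It is nonempty, since an optimal $\nu$ can be placed on the diagonal of $W$.

**Theorem 1** *Let Assumptions (2.1) and (3.1) hold. Then*

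$$V_N=V+ch+o(h),\tag{4.3}$$

*where*

$$c=\min_{\pi\in\mathscr P}\int_0^T\!\!\int_W\Big[\frac12\sum_{i,l}M_{il}\,\Gamma^{\bar\pi}_t(w_i,w_l)+r(w)\Big]\pi_t(dw)\,dt.\tag{4.4}$$

*Every sequence of solutions of $\text{(OC)}_N$, $N\to\infty$, has accumulation points in $\mathscr Y(W)$. Each of them belongs to $\mathscr P$ and solves (4.4).*

*Proof* The integrand of (3.4) equals

$$\sum_{i,l}\big(b_ia_{il}-\tfrac12b_ib_l\big)\Gamma^{\bar\pi}_t(w_i,w_l)+r(w).\tag{4.5}$$

Since all $b_i$ are positive, $\pi_t$ is carried by $(\operatorname{supp}\bar\pi_t)^s$. For $\pi\in\mathscr P$, Lemma 5 therefore allows us to replace the coefficient matrix in (4.5) by its symmetric part $\frac12M$. Thus $c=\min_{\mathscr P}E$, and Lemma 4 gives $\limsup(V_N-V)/h\le c$.

Let $\pi_h^*$ be the Young measures of solutions. By (3.5), $J(\bar\pi_h^*)\to V$, so all accumulation points lie in $\mathscr P$. Hence $\liminf E(\pi_h^*)\ge c$. Since $J\ge V$, (3.5) also gives

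$$(V_N-V)/h\ge E(\pi_h^*)-Ch.$$

It follows that both $(V_N-V)/h$ and $E(\pi^*_h)$ converge to $c$. The continuity of $E$ completes the proof. □

*Remark 2* Richardson extrapolation of the optimal value is thus always justified: $2V_{2N}-V_N=V+o(h)$. If all optimal relaxed controls are functions, then $\pi_t$ is carried by the diagonal of $W$. In that case $M$ enters only through $\mathbf 1^{\mathsf T}M\mathbf 1=2b^{\mathsf T}A\mathbf 1-1$, which vanishes for methods of order at least 2. The rest of $M$ becomes visible on singular arcs and sliding modes. ♢

*Remark 3* Suppose that a trajectory $x^*$ has smaller cost than every other relaxed trajectory in a tube around it. Add a large multiple of a smooth running cost which vanishes in a smaller tube and is positive outside. Then $x^*$ is the only optimal trajectory of the new problem, to which Theorem 1 applies. For large $N$ its discrete solutions stay inside the smaller tube, so they are local solutions of the original problem $\text{(OC)}_N$. ♢

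## 5 Problems with control appearing linearly

In this and the next section we assume in addition:

**(5.1)** $g(x,u)=g^{(1)}(x)+g^{(2)}(x)u$, $\ U=\{u\mid u^-\le u\le u^+\}$ with $u^-<u^+$, and $r(w)=\frac\alpha2\sum_ib_i|w_i|^2$ with $\alpha\ge0$.

The last term of $J_N$ then discretizes the Tikhonov term $\frac{\alpha h}2\|u\|_2^2$, and $\alpha=0$ is the plain discretization. A relaxed control has the same state, adjoint and cost as its barycenter. The barycenter of $\bar\pi_h$ is $\bar w_h=\sum_ib_iw_{h,i}$.

We define the symmetric $m\times m$ matrix $S(x,\lambda)$ by

$$v^{\mathsf T}S(x,\lambda)v=\lambda^{\mathsf T}Y_x(x)Y(x),\qquad Y(x)=g^{(2)}(x)v.\tag{5.2}$$

For a discrete control let $\lambda_N=f_x(x_N)^{\mathsf T}$, $\lambda_j=\Phi_{h,x}(x_j,w^j)^{\mathsf T}\lambda_{j+1}$, and $S_j=S(x_j,\lambda_j)$. Since $\Phi_{h,x}=I+hF_x+O(h^2)$, Lemma 2 and Gronwall's lemma give

$$|x_j-x_{\bar w_h}(t_j)|+|\lambda_j-\lambda_{\bar w_h}(t_j)|\le Ch.\tag{5.3}$$

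Optimization codes aim at local solutions, so we study these first.

**Lemma 6** *Let $|v|=1$ and $j_1\le j_0\le j_2$. Let $\xi^j\in\mathbb R^s$ vanish for $j\notin[j_1,j_2]$ and satisfy $\sum_jb^{\mathsf T}\xi^j=0$. Put $d=t_{j_2+1}-t_{j_1}$ and $\rho=\sum_j|\xi^j|$. If each $w_i^j$ is replaced by $w_i^j+\varepsilon\xi_i^jv$, then*

$$\frac{d^2J_N}{d\varepsilon^2}\Big|_{\varepsilon=0}=h^2\sum_j\Big[(\xi^j)^{\mathsf T}M\xi^j\;v^{\mathsf T}S_{j_0}v+\alpha\,(\xi^j)^{\mathsf T}B\xi^j\Big]+O(h^2d\rho^2).$$

*Proof* Let $\beta_j=b^{\mathsf T}\xi^j$ and $Y=g^{(2)}v$. Denote by $\Phi^j$ the $j$-th step as a function of $(x,\varepsilon)$. Differentiating the stage equations gives

$$X_{i,\varepsilon}=h(A\xi^j)_iY+O(h^2|\xi^j|),\qquad X_{i,x\varepsilon}=O(h|\xi^j|),\qquad X_{i,\varepsilon\varepsilon}=O(h^2|\xi^j|^2).$$

Hence at $(x_j,0)$ we have $\Phi^j_x=I+O(h)$, $\Phi^j_{xx}=O(h)$, and

$$\begin{aligned}\Phi^j_\varepsilon&=h\beta_jY+O(h^2|\xi^j|),\qquad\Phi^j_{x\varepsilon}=h\beta_jY_x+O(h^2|\xi^j|),\\ \Phi^j_{\varepsilon\varepsilon}&=2h^2\,(\xi^j)^{\mathsf T}BA\xi^j\;Y_xY+O(h^3|\xi^j|^2).\end{aligned}$$

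The derivatives $z_j=dx_j/d\varepsilon$ vanish for $j\le j_1$ and satisfy

$$z_j=hY(x_{j_0})\sum_{j'<j}\beta_{j'}+O(hd\rho),\qquad j_1\le j\le j_2+1.$$

Since $\sum_j\beta_j=0$, it follows that $z_j=O(hd\rho)$ for all $j>j_2$. The second derivative of $f(x_N)$ is

$$f_{xx}(z_N,z_N)+\sum_j\lambda_{j+1}^{\mathsf T}\big[\Phi^j_{xx}(z_j,z_j)+2\Phi^j_{x\varepsilon}z_j+\Phi^j_{\varepsilon\varepsilon}\big].$$

The terms with $f_{xx}$ and $\Phi^j_{xx}$ contribute $O(h^2d\rho^2)$. Between $j_1$ and $j_2+1$ the states and adjoints vary by $O(d)$. Up to $O(h^2d\rho^2)$, the remaining terms are therefore

$$h^2\,v^{\mathsf T}S_{j_0}v\,\Big[2\sum_{j'<j}\beta_j\beta_{j'}+2\sum_j(\xi^j)^{\mathsf T}BA\xi^j\Big].$$

The first term in the bracket equals $-\sum_j\beta_j^2$, so the bracket equals $\sum_j(\xi^j)^{\mathsf T}M\xi^j$. Differentiating the Tikhonov term gives the rest. □

**Definition 1** Step $j$ is *free in direction* $v$ if $w^j_i\pm\varepsilon v\in U$ for all stages $i$ and some $\varepsilon>0$. ♢

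**Theorem 2** *Let Assumptions (2.1), (3.1) and (5.1) hold. There is a constant $C$ such that for every local solution of $\text{(OC)}_N$, all $v,\xi$ with $|v|=1$, $\xi^{\mathsf T}B\xi=1$, and all $\delta>0$, at most $1+C/\delta$ steps $j$ are free in direction $v$ and satisfy*

$$(\xi^{\mathsf T}M\xi)(v^{\mathsf T}S_jv)+\alpha\le-\delta.\tag{5.4}$$

*Proof* Let $j_1<j_2$ be two such steps. Apply Lemma 6 with $j_0=j_1$, $\xi^{j_1}=\xi$, $\xi^{j_2}=-\xi$ and $\xi^j=0$ otherwise. This variation is feasible for small $\varepsilon$ of both signs, so the second derivative is nonnegative. Hence $0\le-2\delta+C(t_{j_2}-t_{j_1})$. Any two such steps thus have distance at least $2\delta/C$, which bounds their number. □

The Hermite–Simpson scheme is the three-stage Lobatto IIIA method with the additional constraints $w_3^j=w_1^{j+1}$. Lemma 6 applies to it as well.

**Corollary 1** *Let (2.1) and (5.1) hold with $\alpha=0$. There is a constant $C$ such that every local solution of the Hermite–Simpson discretization has the following property. If $j\le N-2$ and $|(S_j)_{kk}|>Ch$, then the $k$-th component of at least one of the consecutive values $w_2^j,w_3^j,w_2^{j+1}$ lies on a bound.*

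*Proof* Here $b=(\frac16,\frac23,\frac16)$ and $36\,\xi^{\mathsf T}M\xi=(\xi_3-\xi_1)(\xi_1-2\xi_2+\xi_3)$. Suppose that none of the three components lies on a bound. Let $v$ be the $k$-th unit vector, $\xi^j=(0,p,1)$ and $\xi^{j+1}=(1,q,0)$ with $p+q=-\frac12$. This variation is feasible in both directions. By Lemma 6 its second derivative is $h^2(q-p)(S_j)_{kk}/18+O(h^3)$. For one of the choices $q-p=\pm\frac12$ this is negative, a contradiction. □

Now let $u^*$ be an optimal control with state $x^*$ and adjoint $\lambda^*$, and put $S(t)=S(x^*(t),\lambda^*(t))$. Let

$$I(t)=\{k\mid u_k^-<u_k^*(t)<u_k^+\},$$

let $\mathbb R^{I(t)}$ be the corresponding coordinate subspace, and let $U(t)=U\cap(u^*(t)+\mathbb R^{I(t)})$. We define

$$\theta(t)=\min\big\{(\xi^{\mathsf T}M\xi)(v^{\mathsf T}S(t)v)\ \big|\ \xi^{\mathsf T}B\xi=1,\ v\in\mathbb R^{I(t)},\ |v|=1\big\},\qquad\alpha^*=-\operatorname*{ess\,inf}_{[0,T]}\theta,$$

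with $\theta(t)=+\infty$ if $I(t)$ is empty. For the positive results we need:

**(5.5)** The vector $M\mathbf 1$ is a multiple of $b$.

This holds for all one-stage methods. For methods of order at least 2 it is the usual simplifying condition $\sum_ib_ia_{il}=b_l(1-(A\mathbf 1)_l)$.

**Lemma 7** *Let (5.5) hold and $0<\delta<\alpha-\alpha^*$. Let $Q(t,w)$ be the expression (4.5) with $\Gamma_t^{u^*}$ in place of $\Gamma_t^{\bar\pi}$. There is a function $p(t)$, affine in $u^*(t)$ with coefficients Lipschitz in $t$, such that for a.a. $t$ and all $w\in U(t)^s$, with $v_i=w_i-u^*(t)$,*

$$Q(t,w)\ge Q(t,u^*(t),\dots,u^*(t))+p(t)^{\mathsf T}\sum_ib_iv_i+\frac\delta2\sum_ib_i|v_i|^2.\tag{5.6}$$

*Proof* Let $\nu_t$ be the product measure on the vertices of $U$ with barycenter $u^*(t)$. Then $\nu$ is optimal, and the support of $\nu_t$ consists of the vertices of $U(t)$. The function $\Gamma_t^{u^*}$ is affine in each argument, so by Lemma 5 it is symmetric on $U(t)\times U(t)$. On $U(t)^s$ we thus have

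$$Q(t,w)=\tfrac12\sum_{i,l}M_{il}\Gamma_t^{u^*}(w_i,w_l)+r(w).$$

Expand this quadratic polynomial in $v_1,\dots,v_s$. The coefficient of $v_i$ in the linear part is $(M\mathbf 1)_ip_0(t)+\alpha b_iu^*(t)$, where $p_0(t)$ is the gradient of $u\mapsto\frac12\Gamma_t^{u^*}(u,u)$ at $u^*(t)$. By (5.5) this has the form $b_ip(t)$. The quadratic part is

$$\tfrac12\sum_{i,l}M_{il}\,v_i^{\mathsf T}S(t)v_l+\tfrac\alpha2\sum_ib_i|v_i|^2.$$

The Kronecker product of $B^{-1/2}MB^{-1/2}$ with the principal submatrix of $S(t)$ belonging to $I(t)$ has a basis of eigenvectors which are tensor products. Its smallest eigenvalue is therefore $\theta(t)$. Since $\theta(t)+\alpha\ge\delta$, we obtain (5.6). □

**Theorem 3** *Let Assumptions (2.1), (3.1) and (5.1) hold, and let $u^*$ be an optimal control.*

*(a) If $\alpha<\alpha^*$, every sequence of local solutions of $\text{(OC)}_N$ satisfies*

$$\liminf_{N\to\infty}\sum_i\|w_{h,i}-u^*\|_1>0.$$

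*(b) If $\alpha>\alpha^*$, (5.5) holds and $u^*$ is the only optimal control, every sequence of solutions of $\text{(OC)}_N$ satisfies $\|w_{h,i}-u^*\|_1\to0$ for all $i$.*

*Proof* (a) The set where $\theta+\alpha<0$ has positive measure. Using countable dense sets of vectors $\xi$ and $v$, we find an index set $I$, normalized vectors $\xi$ and $v\in\mathbb R^I$, a number $\delta>0$ and a set $Z$ of positive measure such that on $Z$

$$(\xi^{\mathsf T}M\xi)(v^{\mathsf T}S(t)v)+\alpha\le-2\delta,\qquad u_k^-+\delta\le u_k^*(t)\le u_k^+-\delta\quad(k\in I).$$

Suppose that all $w_{h,i}$ converge to $u^*$ in $L^1$ along a subsequence. By (5.3), $\max_j|S_j-S(t_j)|\to0$. So for large $N$ every step meeting $Z$ satisfies (5.4). By Theorem 2, in all but boundedly many of these steps some stage has a component $k\in I$ on a bound. Hence

$$\sum_i\|w_{h,i}-u^*\|_1\ge\delta\,(\operatorname{meas}Z-Ch),$$

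a contradiction.

(b) Let $\pi$ be an accumulation point of the solutions. By Theorem 1 and uniqueness, $\bar\pi_t$ has barycenter $u^*(t)$. Hence $\pi_t$ is carried by $U(t)^s$, and the linear term in (5.6) has integral zero. The function $(u^*,\dots,u^*)$ belongs to $\mathscr P$, and $\pi$ minimizes $E$ on $\mathscr P$. Integration of (5.6) therefore gives

$$\int_0^T\!\!\int_W\sum_ib_i|w_i-u^*(t)|^2\,\pi_t(dw)\,dt\le0.$$

Thus $(u^*,\dots,u^*)$ is the only accumulation point, which implies convergence in $L^1$. □

## 6 Error estimates

The growth condition of [1] is $J(u)-J(u^*)\ge\beta\|u-u^*\|_1^\kappa$ near $u^*$. It cannot hold if $I(t)\neq\emptyset$ on a set of positive measure. Indeed, fast oscillations of small fixed amplitude keep the right-hand side away from zero while the left-hand side tends to zero (compare Domínguez Corella and Wachsmuth [9]). We therefore use the weaker norm

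$$\|v\|_*=\max_{t\in[0,T]}\Big|\int_0^tv(\tau)\,d\tau\Big|.$$

Let $\chi_k(t)=1$ if $u_k^*(t)=u_k^-$, $\chi_k(t)=-1$ if $u_k^*(t)=u_k^+$, and $\chi_k(t)=0$ otherwise. We assume:

**(6.1)** There are $\beta>0$ and $\kappa\ge2$ such that $J(u)-V\ge\beta\|u-u^*\|_*^\kappa$ for all admissible controls $u$.

**(6.2)** There is $\gamma\in\,]0,1]$ such that $\psi=(u^*,\chi)$ satisfies $\int_0^{T-\tau}|\psi(t+\tau)-\psi(t)|\,dt\le C\tau^\gamma$ for $0<\tau<T$.

A control of bounded variation with finitely many arcs satisfies (6.2) with $\gamma=1$.

**Theorem 4** *Let Assumptions (2.1), (3.1), (5.1), (5.5), (6.1) and (6.2) hold, and let $\alpha>\alpha^*$. Then every solution of $\text{(OC)}_N$ satisfies*

$$\max_j|x_j-x^*(t_j)|\le Ch^{\frac1{\kappa-\gamma}},\qquad\max_i\|w_{h,i}-u^*\|_2\le Ch^{\frac\gamma{2(\kappa-\gamma)}}.$$

*Proof* Put $E^*=E(u^*,\dots,u^*)$, and let $\hat u$ be the step function of the means of $u^*$. By (6.2), $\|\hat u-u^*\|_1\le Ch^\gamma$. On each step $\hat u$ and $u^*$ have the same mean field, so (2.5) and Gronwall's lemma give $J(\hat u)\le V+Ch^{1+\gamma}$. On functions, $E$ is Lipschitz in $L^1$. Lemma 2 therefore yields

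$$V_N\le V+hE^*+Ch^{1+\gamma}.\tag{6.3}$$

For a solution put $v_i=w_{h,i}-u^*$, $\bar v=\sum_ib_iv_i$ and $e=\|\bar v\|_*$. Note that $e$ is bounded. If $\psi$ is bounded and satisfies the inequality in (6.2), then

$$\Big|\int_0^T\psi^{\mathsf T}\bar v\,dt\Big|\le Ce^\gamma.\tag{6.4}$$

To see this for $e>0$, extend $\psi$ by zero and let $\psi_e(t)$ be its mean over $[t,t+e]$. Then $\|\psi-\psi_e\|_1\le Ce^\gamma$ and $\|\dot\psi_e\|_1\le Ce^{\gamma-1}$. Integration by parts in $\int\psi_e^{\mathsf T}\bar v$ gives (6.4).

Along $(x^*,\lambda^*)$ the coefficients of the control in the state and adjoint equations are Lipschitz in $t$. Integration by parts and Gronwall's lemma therefore give

$$\|x_{\bar w_h}-x^*\|_\infty+\|\lambda_{\bar w_h}-\lambda^*\|_\infty\le Ce.\tag{6.5}$$

Hence $E(\pi_h)\ge\int_0^TQ(t,w_h(t))\,dt-Ce$.

Write $v_i=v_i'+v_i''$, where $v_i'(t)$ is the projection onto $\mathbb R^{I(t)}$. The nonzero components of $v_i''$ have the signs of those of $\chi$, so $\sum_i|v_i''|\le C\chi^{\mathsf T}\bar v$. Apply (5.6) to $(u^*+v_i')_i\in U(t)^s$. Both sides of (5.6) are Lipschitz in $w$, and therefore

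$$Q(t,w_h)\ge Q(t,u^*,\dots,u^*)+(p-C\chi)^{\mathsf T}\bar v+\frac\delta2\sum_ib_i|v_i|^2.$$

With (6.4) for $\psi=p-C\chi$ we obtain

$$E(\pi_h)\ge E^*-Ce^\gamma+\frac\delta2\sum_ib_i\|v_i\|_2^2.$$

Together with (3.5), (6.1) and (6.3) this gives

$$\beta e^\kappa+\frac{\delta h}2\sum_ib_i\|v_i\|_2^2\le Ch\,(e^\gamma+h^\gamma).\tag{6.6}$$

Thus either $e\le h$ or $e^{\kappa-\gamma}\le Ch$. Since $\kappa-\gamma\ge1$, in both cases $e\le Ch^{1/(\kappa-\gamma)}$. The estimate for the states follows from (5.3) and (6.5), and that for the controls from (6.6). □

## 7 Examples and classification of the methods

Table 1 lists some common methods. All of them satisfy (3.1) and (5.5).

**Table 1** The form of $M$, and the condition for $\theta(t)<0$ at an interior value of a scalar control

| Method | $\xi^{\mathsf T}M\xi$ | $\theta(t)<0$ if |
|---|---|---|
| Explicit Euler | $-\xi_1^2$ | $S(t)>0$ |
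| Implicit Euler | $\xi_1^2$ | $S(t)<0$ |
| Heun | $-(\xi_1-\xi_2)^2/4$ | $S(t)>0$ |
| Radau IIA, $s=2$ | $(\xi_1-\xi_2)^2/16$ | $S(t)<0$ |
| Lobatto IIIA, $s=3$ | $(\xi_3-\xi_1)(\xi_1-2\xi_2+\xi_3)/36$ | $S(t)\ne0$ |
| Classical, order 4 | $-\frac1{36}$ at $(1,0,0,0)$, $\frac1{12}$ at $(1,1,0,0)$ | $S(t)\ne0$ |
| Gauss | $0$ | never |

*Example 1* Consider a rocket with altitude $x_1$, velocity $x_2$ and mass $x_3$, whose fuel consumption is priced in the cost. The thrust acts through $g^{(2)}=(0,1/x_3,-1)^{\mathsf T}$, so $S=\lambda_2/x_3^2$. Suppose that the optimal control is unique, that it takes interior values on one arc only, and that $\lambda_2^*<0$ on the closure of this arc. Let $\alpha=0$. By Theorem 3 the controls of the explicit Euler method converge. For the implicit Euler method, the two-stage Radau IIA method and the classical method, no sequence of local solutions converges to the optimal control. ♢

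*Example 2* In Fuller's problem we minimize $\int_0^Ty^2dt$ subject to $\ddot y=u$ and $|u|\le1$. For large $T$ the optimal control has switching times accumulating geometrically, followed by the singular arc $u^*=0$ (see [23]). Its variation is unbounded, but (6.2) holds for every $\gamma<1$.

Put $\zeta=y-y^*$ and $e=\|u-u^*\|_*=\|\dot\zeta\|_\infty$. The problem is convex and quadratic, so $J(u)-V\ge\|\zeta\|_2^2$. Since $|\ddot\zeta|\le2$ and $\dot\zeta(0)=0$, we have $|\dot\zeta|\ge e/2$ on an interval of length $e/4$. Hence (6.1) holds with $\kappa=5$. Here $S=0$ and $\alpha^*=0$. For $\alpha>0$ and any method satisfying (3.1) and (5.5), Theorem 4 gives convergence of the controls in $L^2$ with every order below $1/8$. ♢

To classify the methods we use two problems on $[0,1]$ with zero initial state:

$$(\mathrm P_\pm)\qquad\begin{aligned}&\min\ z(1)\mp\tau(1)y(1)^2+\tfrac12y(1)^2\\&\text{s.t. }\ \dot\tau=1,\quad\dot y=u,\quad\dot z=y^2\pm(y^2+2\tau yu),\quad|u|\le1.\end{aligned}$$

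In both problems the cost equals $\int_0^1y^2dt+\frac12y(1)^2$. Thus $V=0$, and the only optimal control is the singular control $u^*=0$. The cost is coercive in the variables $(y,y(1))$ of the Goh transformation, as required in second-order sufficient conditions for singular arcs [3].

**Theorem 5** *Let the method satisfy (3.1), and let $r=0$.*

*(a) We have $V_N-V=o(h)$ for every problem satisfying (2.1) if and only if $M=0$.*

*(b) For at least one of the problems $(\mathrm P_\pm)$, every sequence of discrete solutions satisfies*

$$\liminf_{N\to\infty}\sum_i\|w_{h,i}-u^*\|_1>0,$$

*and $V-V_N$ has the exact order $h$ if $M\ne0$, and $h^2$ if $M=0$.*

*Proof* If $M=0$, then $c=0$ for every problem by (4.4).

For $(\mathrm P_\pm)$ the adjoint of $z$ equals 1, and $\Gamma_t^{u^*}(u,v)=\pm2tuv$. The integrand in (4.4) is $\pm t\,w^{\mathsf T}Mw$. For every $w\in[-1,1]^s$ the constant family $\frac12(\delta_w+\delta_{-w})$ belongs to $\mathscr P$. Hence

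$$c=\tfrac12\min_{w\in[-1,1]^s}\big(\pm w^{\mathsf T}Mw\big).\tag{7.1}$$

If $M\neq0$, then $c<0$ for one of the signs. The zero control does not attain this value, so by Theorem 1 it is not an accumulation point. This proves (a), and (b) for $M\ne0$.

Let now $M=0$ and consider $(\mathrm P_+)$. The stage values of $y$ are $Y_i^j=y_j+h(Aw^j)_i$, and

$$y_{j+1}^2-y_j^2=2h\sum_ib_iY_i^jw_i^j-h^2(w^j)^{\mathsf T}Mw^j=2h\sum_ib_iY_i^jw_i^j.\tag{7.2}$$

Using $y_N^2=\sum_j[t_j(y_{j+1}^2-y_j^2)+hy_{j+1}^2]$ we obtain

$$J_N=h\sum_j\Big[2\sum_ib_i(Y_i^j)^2+2h\sum_ib_i(A\mathbf 1)_iY_i^jw_i^j-y_{j+1}^2\Big]+\tfrac12y_N^2.\tag{7.3}$$

Since $|y_{j+1}-Y_i^j|\le Ch|w^j|$, Young's inequality shows that each bracket is at least $-Ch^2|w^j|^2$. Therefore

$$J_N\ge-Ch^2\sum_i\|w_{h,i}\|_1.\tag{7.4}$$

Next, $\mathbf 1$ lies in the range of $A$. Indeed, if $A^{\mathsf T}\eta=0$ and $\xi=B^{-1}\eta$, then $0=\xi^{\mathsf T}M\xi=-(\mathbf 1^{\mathsf T}\eta)^2$. Choose $\zeta$ with $A\zeta=\mathbf 1$, and $\varepsilon\in\,]0,1]$ with $\varepsilon\max_i|\zeta_i|\le1$. Put $w^0=\varepsilon\mathbf 1$ and $w^j=-\zeta y_j/h$ for $j\ge1$. Then $Y_i^j=0$ for $j\ge1$, and (7.2) gives $|y_j|=\varepsilon h$ for all $j\ge1$. This control is feasible, and (7.3) yields

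$$V_N\le-\tfrac12\varepsilon^2h^2+O(h^3).$$

Together with (7.4) this proves (b) for $M=0$. □

*Example 3* Apply the two-stage Radau IIA method, which has classical order 3, to $(\mathrm P_-)$. By (7.1), $V_N=-h/8+o(h)$. The minimum in (7.1) is attained only at $\pm(1,-1)$. Since $b=(\frac34,\frac14)$, the barycenter condition forces equal weights. Thus on every subinterval, asymptotically half of the steps have stage controls near $(1,-1)$ and half near $(-1,1)$, although $u^*=0$. ♢

*Example 4* The remainder in (4.3) cannot be replaced by $O(h^{1+\varepsilon})$ for any fixed $\varepsilon>0$. Apply the explicit Euler method to

$$\dot\tau=1,\quad\dot y=u,\quad\dot z=y+\tau u,\quad|u|\le1,\qquad f=z-\tau y+y^{2k},$$

on $[0,1]$ with zero initial state. Then $V=0$ and $z_N-y_N=-hy_N$. Hence $V_N=\min_{|y|\le1}(y^{2k}-hy)$, which has the exact order $h^{2k/(2k-1)}$. ♢

## 8 Conclusions

For $C^2$ Mayer problems with a free terminal state, a Runge–Kutta discretization with positive weights solves two problems in the limit. It first minimizes the true cost. Among the optimal relaxed controls, and all ways of distributing them over the stages, it then minimizes its own truncation error (4.4). When the control appears linearly and $\alpha<\alpha^*$, this second step rewards oscillation on the singular arcs. The oscillation is then present in the discrete local solutions themselves, so a finer mesh or a more accurate optimizer does not remove it.

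The borderline case $\alpha=\alpha^*$ is not decided by Theorem 3. For $\alpha=0$ it includes singular arcs with a symplectic method or with a state-independent coefficient of the control. Both convergence [12] and failure (Theorem 5) occur there. Terminal constraints and state constraints are not treated here.

## References

1. Alt, W., Felgenhauer, U., Seydenschwanz, M.: Euler discretization for a class of nonlinear optimal control problems with control appearing linearly. Comput. Optim. Appl. **69**, 825–856 (2018)
2. Anzellotti, G., Baldo, S.: Asymptotic development by Γ-convergence. Appl. Math. Optim. **27**, 105–123 (1993)
3. Aronna, M.S., Bonnans, J.F., Dmitruk, A.V., Lotito, P.A.: Quadratic order conditions for bang-singular extremals. Numer. Algebra Control Optim. **2**, 511–546 (2012)
4. Betts, J.T.: Practical Methods for Optimal Control and Estimation Using Nonlinear Programming, 2nd edn. SIAM, Philadelphia (2010)
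5. Bonnans, J.F., Laurent-Varin, J.: Computation of order conditions for symplectic partitioned Runge–Kutta schemes with application to optimal control. Numer. Math. **103**, 1–10 (2006)
6. Burrage, K., Butcher, J.C.: Stability criteria for implicit Runge–Kutta methods. SIAM J. Numer. Anal. **16**, 46–57 (1979)
7. Capuzzo Dolcetta, I., Ishii, H.: Approximate solutions of the Bellman equation of deterministic control theory. Appl. Math. Optim. **11**, 161–181 (1984)
8. Domínguez Corella, A., Quincampoix, M., Veliov, V.M.: Strong bi-metric regularity in affine optimal control problems. arXiv:2511.14475
9. Domínguez Corella, A., Wachsmuth, G.: Stability and genericity of bang-bang controls in affine problems. SIAM J. Control Optim. **62** (2024)
10. Dontchev, A.L., Farkhi, E.M.: Error estimates for discretized differential inclusions. Computing **41**, 349–358 (1989)
11. Dontchev, A.L., Hager, W.W., Veliov, V.M.: Second-order Runge–Kutta approximations in control constrained optimal control. SIAM J. Numer. Anal. **38**, 202–226 (2000)
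12. Felgenhauer, U.: Discretization of semilinear bang-singular-bang control problems. Comput. Optim. Appl. **64**, 295–326 (2016)
13. Frankowska, H., Tonon, D.: Pointwise second-order necessary optimality conditions for the Mayer problem with control constraints. SIAM J. Control Optim. **51**, 3814–3843 (2013)
14. Goh, B.S.: Necessary conditions for singular extremals involving multiple control variables. SIAM J. Control **4**, 716–731 (1966)
15. Hager, W.W.: Runge–Kutta methods in optimal control and the transformed adjoint system. Numer. Math. **87**, 247–282 (2000)
16. Hairer, E., Lubich, C., Wanner, G.: Geometric Numerical Integration, 2nd edn. Springer, Berlin (2006)
17. Osmolovskii, N.P., Veliov, V.M.: Metric sub-regularity in optimal control of affine problems with free end state. ESAIM Control Optim. Calc. Var. **26**, 47 (2020)
18. Ramesh, N., Drummond, R., Baldivieso Monasterios, P.R., Nie, Y.: Singular arcs in optimal control: closed-loop implementations without workarounds. arXiv:2504.17093
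19. Sanz-Serna, J.M.: Symplectic Runge–Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more. SIAM Rev. **58**, 3–33 (2016)
20. Talay, D., Tubaro, L.: Expansion of the global error for numerical schemes solving stochastic differential equations. Stoch. Anal. Appl. **8**, 483–509 (1990)
21. Veliov, V.M.: On the time-discretization of control systems. SIAM J. Control Optim. **35**, 1470–1486 (1997)
22. Warga, J.: Optimal Control of Differential and Functional Equations. Academic Press, New York (1972)
23. Zelikin, M.I., Borisov, V.F.: Theory of Chattering Control. Birkhäuser, Boston (1994)
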